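# Maximum Entropy Knockoffs Are Near-Optimal for Every Response

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-X knockoff construction is chosen before the response is seen, and the choice can decide whether the filter finds almost every signal or none. Spector and Janson (2022) proposed choosing knockoffs from which the features are hard to reconstruct, and no rival in their simulations did much better. We prove an optimality theorem of this kind.

Consider Gaussian features with any covariance matrix, and any prior on the response under which all features are equally likely to be non-null. With $Cn$ observations, maximum entropy (ME) knockoffs attain at least $1-q$ times the power of the best Gaussian knockoff filter with $n$ observations, minus $\varepsilon$. The factor $C$ and the required number of non-nulls depend only on $\varepsilon$ and the FDR level $q$. The response need not be linear or smooth. If the smallest eigenvalue of the correlation matrix is bounded below, the guarantee extends to all valid knockoffs, Gaussian or not.

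Minimum variance-based reconstructability (MVR) knockoffs share the second guarantee but fail the first by an unbounded factor. For non-Gaussian graphical models, a simple construction matches all valid knockoffs at a cost proportional to the chromatic number, and this dependence is optimal.

## 1 Introduction

Model-X knockoffs (Candès et al., 2018) select the features among $X_1,\dots,X_p$ that affect a response $Y$. They control the false discovery rate (FDR) whatever the law of $Y\mid X$ may be. Every valid knockoff construction gives the same error guarantee, so the analyst would like to use the most powerful one.

Spector and Janson (2022) showed that the traditional choice, which minimizes feature-knockoff correlations, can be powerless because it lets the knockoffs reconstruct the effect of the features. They recommended MVR and ME knockoffs, both of which aim to keep $\operatorname{Var}(X_j\mid X_{-j},\tilde X)$ large. Their positive theory concerns least squares in Gaussian linear models, but their experiments suggest much more. Two questions remain. Does low reconstructability *suffice* for power when the response is arbitrary? And can a single construction be nearly the best one for all responses at once?

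### 1.1 Contribution

We answer both questions, up to constant factors in the sample size.

**Low reconstructability implies power.** We compare two knockoff constructions without modeling the response.

- For Gaussian features, the sample-size factor that one construction needs to match another is controlled by its conditional variances $\operatorname{Var}(X_j\mid X_{-j},\tilde X)$ (Theorem 2.1). The bound has no dependence on the dimension, not even a logarithmic one.
- This follows from a comparison theorem for arbitrary designs (Theorem 3.1).

**Constructions that are near-optimal for every response.** We then determine which constructions have such a guarantee.

- ME knockoffs match every Gaussian knockoff filter at a constant cost, for every covariance matrix. Under an eigenvalue bound they match every valid knockoff filter (Theorem 2.3).
- MVR knockoffs can need arbitrarily many times more data than ME knockoffs (Proposition 2.5). Without the eigenvalue bound, no construction matches all valid knockoffs at a constant cost (Proposition 2.6).
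- For graphical models with chromatic number $\chi$, redrawing one color class per row matches every valid knockoff filter at cost $O(\chi)$ (Theorem 3.2). ME knockoffs do not have this property, even for Markov chains (Proposition 3.3).

### 1.2 Notation

We write $(X,Y)$ for one observation and $(\mathbf X,\mathbf y)$ for a sample. For $J\subset[p]=\{1,\dots,p\}$, the matrices $\mathbf X_J$ and $\mathbf X_{-J}$ consist of the columns inside and outside $J$. The operation $\mathrm{swap}(J)$ exchanges $\mathbf X_j$ and $\tilde{\mathbf X}_j$ for all $j\in J$. We write $\operatorname{avg}_{J\subset A}$ for the average over all subsets of $A$.

Mutual information $I$ is measured in nats, and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Throughout, $q\in(0,1/2]$, $\varepsilon\in(0,1)$, and $c$ is a sufficiently large universal constant. Covariance matrices $\Sigma$ are positive definite.

### 1.3 Review of model-X knockoffs

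A *knockoff filter* has three steps.

*Step 1: The construction.* Generate $\tilde{\mathbf X}$ from $\mathbf X$ alone, so that the law of $[\mathbf X,\tilde{\mathbf X}]$ is invariant under every $\mathrm{swap}(J)$. The rows need not be treated independently or identically.

If $X\sim\mathcal N(0,\Sigma)$, then *Gaussian knockoffs* have i.i.d. centered Gaussian rows $[X,\tilde X]$ with covariance
$$G_S=\begin{bmatrix}\Sigma&\Sigma-S\\ \Sigma-S&\Sigma\end{bmatrix},\qquad S=\operatorname{diag}(s_1,\dots,s_p),\quad 0\preceq S\preceq2\Sigma .$$
For these we put
$$v_j=\operatorname{Var}(X_j\mid X_{-j},\tilde X).$$
MVR knockoffs use the $S$ that minimizes $\sum_j1/v_j=\frac12\operatorname{Tr}G_S^{-1}$. ME knockoffs use the $S$ that maximizes $\det G_S$.

*Step 2: The statistic.* Compute $W=w([\mathbf X,\tilde{\mathbf X}],\mathbf y)\in\mathbb R^p$, where swapping column $j$ negates $W_j$ and fixes the other coordinates. The function $w$ may depend on an independent random seed.

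*Step 3: The threshold.* Let $T$ be the smallest nonzero $t\in\{|W_j|\}$ with
$$1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\},$$
or $T=\infty$ if there is none. The selection $\hat S=\{j:W_j\ge T\}$ has FDR at most $q$.

### 1.4 Related literature

Three strands of work are relevant.

First, several criteria for constructing knockoffs have been proposed. Barber and Candès (2015) and Candès et al. (2018) minimize correlations. Gimenez and Zou (2019) introduced Gaussian ME knockoffs, and Liu and Rigollet (2019) introduced conditional independence knockoffs. The closest work to ours is Spector and Janson (2022). They prove that MVR knockoffs minimize least squares estimation error and are consistent in low-dimensional linear models. They leave open whether MVR or ME should be preferred. For graphical models, we use the blocking and row-splitting construction of Huang and Janson (2020); see also the divide-and-conquer method of Bates et al. (2021). Our contribution there is the optimality theorem.

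Second, power has been analyzed for particular statistics in linear models (Weinstein et al., 2017; Liu and Rigollet, 2019; Fan et al., 2020; Ke et al., 2020). Li and Fithian (2021) bound the power of all fixed-X knockoff filters from above, also in the linear model. We know of no earlier result showing that a construction has near-optimal power for general covariances and responses.

Third, Katsevich and Ramdas (2022) and Spector and Fithian (2022) optimize the *statistic* with the knockoffs held fixed. The latter show that their masked likelihood ratio (MLR) statistic is asymptotically Bayes optimal under a local dependence condition. We use their statistic and optimize over the *construction*. Our bounds hold in finite samples and need no dependence condition, but they lose a constant factor.

### 1.5 Outline

Section 2 gives the results for Gaussian designs. Section 3 states the comparison theorem and applies it to graphical models. Section 4 discusses open questions, and the appendices contain the remaining proofs.

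## 2 ME knockoffs are near-optimal for Gaussian designs

### 2.1 Comparing knockoff filters

A *response model* $\theta$ is a conditional density $f_\theta(y\mid x)$ with respect to a fixed $\sigma$-finite measure. Let $H=H(\theta)$ be its set of non-null features. We assume that $f_\theta(y\mid x)$ depends on $x$ only through $x_H$, which is automatic when $X$ has a positive density.

A *prior* $\Pi$ is any distribution on response models with $|H|=k$. Given $\theta$, the observations are i.i.d. Set
$$\mathrm{Power}_\theta=\mathbb E_\theta|\hat S\cap H|/k,\qquad \mathrm{Power}=\mathbb E_{\theta\sim\Pi}\,\mathrm{Power}_\theta,\qquad \pi_j=\Pi(j\in H)/k .$$
The prior is *balanced* if $\pi_j=1/p$ for all $j$. This is the only symmetry we will ask of it. For instance, effect sizes and functional forms may depend on $j$ in any way.

We always pair our construction with the following statistic. For $e\in\{\pm1\}^p$, let $[\mathbf X,\tilde{\mathbf X}]^e$ be the matrix whose $j$th column is $\mathbf X_j$ if $e_j=1$ and $\tilde{\mathbf X}_j$ otherwise. Let $\mathcal L(\mathbf y\mid\mathbf x)$ be the likelihood of the sample averaged over $\Pi$. Define
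$$W_j=\frac{\sum_e e_j\,\mathcal L(\mathbf y\mid[\mathbf X,\tilde{\mathbf X}]^e)}{\sum_e\mathcal L(\mathbf y\mid[\mathbf X,\tilde{\mathbf X}]^e)}. \tag{1}$$
This is the MLR statistic, transformed by $x\mapsto\tanh(x/2)$. It controls the FDR whether or not the prior is correct.

The *competitor* is another knockoff filter at level $q$, with $n$ observations. Its construction and statistic may both be tailored to $\Pi$, $n$ and the design distribution. We mark its quantities with primes.

**Definition 2.1.** A construction with $N$ observations *$\varepsilon$-matches* the competitor if, with statistic (1),
$$\mathrm{Power}\ge\phi_q(\mathrm{Power}')-\varepsilon,\qquad\text{where }\phi_q(x)=\max\{(1-q)x,\ 2x-1\}.$$

The function $\phi_q$ allows for non-nulls that the competitor selects by luck. It is always within $q$ of the identity, and $\phi_q(1)=1$.

### 2.2 Reconstructability bounds the cost in sample size

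**Theorem 2.1.** *Let $X\sim\mathcal N(0,\Sigma)$, and consider Gaussian knockoffs with $v_j>0$ whenever $\pi_j>0$.*

*(a) Suppose the competitor uses Gaussian knockoffs with matrix $S'$. Let $\rho=\sum_{j:\pi_j>0}\pi_js'_j/v_j$. Then our knockoffs $\varepsilon$-match the competitor whenever*
$$N\ge\frac{c(1+\rho)}{q\varepsilon^5}\,n,\qquad k\ge\frac c{q\varepsilon^2}.$$

*(b) Suppose $\Sigma$ is a correlation matrix with $\lambda_{\min}(\Sigma)\ge\gamma$ and the prior is balanced. Let $\Lambda=p^{-1}\sum_j1/v_j$. Then our knockoffs $\varepsilon$-match every competitor whenever*
$$N\ge\frac{c\Lambda}{q\gamma\varepsilon^6}\,n,\qquad k\ge\frac c{q\gamma\varepsilon^3}.$$

Theorem 2.3 of Spector and Janson (2022) shows that exact reconstruction can destroy power. Theorem 2.1 gives the opposite direction: if reconstructability is low, no choice of response makes the knockoffs much worse than their rivals. In part (b), the cost is proportional to the MVR loss itself.

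### 2.3 Main result for ME knockoffs

To use part (a), we need one $S$ that keeps $\rho$ bounded against all $S'$ simultaneously. Maximizing entropy achieves this. The argument is the standard one for log-determinant objectives, familiar from optimal design (Kiefer and Wolfowitz, 1960).

**Lemma 2.2.** *ME knockoffs have $v_j=s_j$, and $\sum_js'_j/v_j\le2p$ for every diagonal $S'$ with $0\preceq S'\preceq2\Sigma$. In particular, $\Lambda\le1/\lambda_{\min}(\Sigma)$.*

*Proof.* Put $K=(2\Sigma-S)^{-1}$. The maximum of $\log\det G_S=\log\det S+\log\det(2\Sigma-S)$ is interior, so $K_{jj}=1/s_j$. Hence
$$1/v_j=(G_S^{-1})_{jj}=\tfrac12(1/s_j+K_{jj})=1/s_j .$$
It follows that
$$\sum_js'_j/v_j=\operatorname{Tr}(KS')\le\operatorname{Tr}(2K\Sigma)=p+\operatorname{Tr}(KS)=2p.$$
For the last claim, take $S'=2\lambda_{\min}(\Sigma)I$. ∎

Substituting Lemma 2.2 into Theorem 2.1 gives our main result.

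**Theorem 2.3.** *Let $X\sim\mathcal N(0,\Sigma)$, and let $\Pi$ be any balanced prior.*

*(a) For every $\Sigma$, if $k\ge c/(q\varepsilon^2)$, then ME knockoffs with $N\ge cn/(q\varepsilon^5)$ observations $\varepsilon$-match every Gaussian knockoff filter with $n$ observations.*

*(b) If $\Sigma$ is a correlation matrix with $\lambda_{\min}(\Sigma)\ge\gamma$ and $k\ge c/(q\gamma\varepsilon^3)$, then ME knockoffs with $N\ge cn/(q\gamma^2\varepsilon^6)$ observations $\varepsilon$-match every valid knockoff filter with $n$ observations. The same is true of MVR knockoffs.*

The last sentence holds because MVR knockoffs minimize $\Lambda$. Part (b) puts no bound on $\lambda_{\max}(\Sigma)$, so it covers equicorrelated designs and factor models.

The theorem assumes no relation among $n$, $p$ and $k$. In particular, suppose $k\to\infty$ and some Gaussian knockoff filter has power tending to one. Then so do ME knockoffs, as soon as $N/n\to\infty$, however slowly.

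Unbalanced priors need only a reweighting. Let $S^\circ$ maximize $\sum_j\pi_j\log s_j$ subject to $0\preceq S\preceq2\Sigma$. First-order optimality gives $\sum_j\pi_js'_j/s^\circ_j\le1$ for every feasible $S'$. Now use $S=S^\circ/2\preceq\Sigma$. Then $X$ and $\tilde X$ are a common Gaussian vector plus independent $\mathcal N(0,S)$ noises, so $v_j\ge s^\circ_j/2$ and $\rho\le2$. Thus part (a) holds for *every* prior, with knockoffs that depend on it only through the inclusion probabilities.

The prior can also be removed altogether.

**Corollary 2.4.** *Fix $\Sigma$ and $S'$, and let $k,N$ be as in Theorem 2.3(a). There is a set $G$ of at least $(1-\varepsilon)p$ features, depending only on $\Sigma,S',\varepsilon$, with the following property. For every competitor that uses $S'$, there is a single randomized statistic for ME knockoffs such that*
$$\mathrm{Power}_\theta\ge\phi_q(\mathrm{Power}'_\theta)-|H(\theta)\setminus G|/k-\varepsilon$$
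*for all response models $\theta$ with $k$ non-nulls.*

### 2.4 What cannot be improved

MVR and ME knockoffs behave almost identically in the simulations of Spector and Janson (2022). Their worst cases are very different, because the MVR objective can sacrifice every other feature to help one nearly duplicated pair.

**Proposition 2.5.** *Let $p\ge k\ge c/q$. Let $H$ be a uniformly random set of size $k$, and let $Y\mid X\sim\mathcal N(\sum_{j\in H}X_j,1)$. There is an $n$ such that, for every $N$, some correlation matrix $\Sigma$ has both of these properties:*

- *A Gaussian knockoff filter with $n$ observations has power at least $0.9$.*
- *MVR knockoffs with $N$ observations have power at most $0.1$, for every statistic.*

By Theorem 2.3(a), ME knockoffs have power at least $0.7$ in these problems at a sample size that does not depend on $N$.

Next, the eigenvalue condition in Theorem 2.3(b) is needed for every construction.

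**Proposition 2.6.** *For $p\ge c/q$, there is a correlation matrix with $\lambda_{\min}(\Sigma)=1/(p-1)$ for which the following holds. For every knockoff construction with $N\le p^2/c$ observations, some response model with $k=p$ has both of these properties:*

- *That construction has power at most $0.1$, for every statistic.*
- *Another knockoff filter has power at least $0.9$ with $n\le cp/q$ observations.*

A point mass with $k=p$ is a balanced prior. So for fixed $q$ and small fixed $\varepsilon$, the best possible cost in Theorem 2.3(b) lies between the orders $1/\gamma$ and $1/\gamma^2$. To meet the lower bound on $k$ there, use independent copies of this example, as explained after its proof.

## 3 A comparison theorem for general designs

### 3.1 Probes

We compare two constructions through an auxiliary perturbation of the features and knockoffs, which is used only in the proofs. It must be small relative to the uncertainty that our knockoffs leave about $X_j$. It must also be large relative to the change made by the competitor's swaps.

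**Definition 3.1.** Fix a construction for $n$ rows and a set $G\subset[p]$. A *probe on $G$* extends $(\mathbf X,\tilde{\mathbf X})$ to a quadruple $(\mathbf X,\tilde{\mathbf X},\mathbf X^*,\tilde{\mathbf X}^*)$ satisfying the two conditions below. Here $\mathbf X^{J}$ denotes $\mathbf X$ with the columns in $J$ taken from $\mathbf X^*$.

**(P1)** For each $j$, the law of the quadruple is unchanged if its $j$th columns $(\mathbf X_j,\tilde{\mathbf X}_j,\mathbf X^*_j,\tilde{\mathbf X}^*_j)$ are replaced by $(\tilde{\mathbf X}_j,\mathbf X_j,\tilde{\mathbf X}^*_j,\mathbf X^*_j)$. It is also unchanged if they are replaced by $(\mathbf X^*_j,\tilde{\mathbf X}^*_j,\mathbf X_j,\tilde{\mathbf X}_j)$.

**(P2)** For each $j\in G$ and each square-integrable $g$,
$$\mathbb E\big(g(\mathbf X,\tilde{\mathbf X}_{-j})-g(\mathbf X^{\{j\}},\tilde{\mathbf X}_{-j})\big)^2\le2\,\mathbb E\operatorname{Var}\big(g(\mathbf X,\tilde{\mathbf X}_{-j})\mid\mathbf X_{-j},\tilde{\mathbf X}\big).$$

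Now generate the competitor's knockoffs $\tilde{\mathbf X}'$ from $\mathbf X$ with independent randomness. For $\kappa\ge1$, the probe *$\kappa$-dominates* the competitor if the following holds.

**(P3)** Let $J\subset G$ and $f\ge0$, and let $F\ge0$ satisfy $\operatorname{avg}_{J'\subset J}F([\mathbf x,\tilde{\mathbf x}]_{\mathrm{swap}(J')})\le1$ everywhere. Then
$$\mathbb E\big[F([\mathbf X,\tilde{\mathbf X}'])^{1/\kappa}f(\mathbf X)f(\mathbf X^J)\big]\le\mathbb Ef(\mathbf X)^2 .$$

None of these conditions involves a response or a statistic.

### 3.2 Main comparison theorem

**Theorem 3.1.** *Let $X$ have any distribution and let $\Pi$ be any prior. Let $G_1,\dots,G_\chi$ be disjoint sets of features with union $G$. For each $i$, let $Q_i$ be a construction for $n$ rows that has a probe on $G_i$ which $\kappa$-dominates the competitor.*

*Apply each $Q_i$ independently to $M$ batches of $n$ rows, and use independent valid knockoffs on any remaining rows. If*
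$$M\ge\frac{c\kappa}{q\varepsilon^4},\qquad k\ge\frac{c\chi}{q\varepsilon^2},$$
*then statistic (1) satisfies*
$$\mathrm{Power}\ge\mathbb E_{\theta\sim\Pi}\big[\phi_q(\mathrm{Power}'_\theta)-|H\setminus G|/k\big]-\varepsilon. \tag{2}$$

Since $\phi_q$ is convex, $\mathbb E\,\phi_q(\mathrm{Power}'_\theta)\ge\phi_q(\mathrm{Power}')$.

The idea of the proof is as follows. Hide which member of each feature-knockoff pair is the real one, and reveal the batches in turn. All the data together carry at most $k$ bits about the hidden labels, however large $p$ is.

Suppose the competitor can discover many features whose labels are still uncertain. By (P3), the next response is then sensitive to the probe on these features. By (P2), the knockoffs cannot reconstruct this sensitivity. So the next batch must reveal order $k/\kappa$ bits about the labels, and this can happen only order $\kappa$ times. Spending a bounded information budget in this way is familiar from correlation rounding (Raghavendra and Tan, 2012).

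### 3.3 Application to graphical models

Suppose $[p]$ is partitioned into $\chi$ classes, and the features in each class are conditionally independent given those outside it. This holds for the color classes of any Markov random field. One can take $\chi=2$ for Markov chains, trees and grids, and $\chi=d+1$ for graphs of maximum degree $d$.

*Color knockoffs* assign the rows to the classes cyclically. In each row, they redraw the assigned class from its conditional distribution and copy all other features. This takes at most $p$ single-feature draws per row.

**Theorem 3.2.** *For every prior with $k\ge c\chi/(q\varepsilon^2)$, color knockoffs with $N\ge c\chi n/(q\varepsilon^4)$ observations $\varepsilon$-match every valid knockoff filter with $n$ observations.*

There is no restriction on the strength of the interactions. The design in Proposition 2.6 has chromatic number $p-1$, so the linear dependence on $\chi$ is optimal.

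Spector and Janson (2022) ask whether entropy remains the right criterion outside the Gaussian case. In the worst case it does not.

**Proposition 3.3.** *Let $p\ge c/q$ be even. There is an $n$ such that, for every $N$, some finite-state Markov chain and some response model with $k=p/2$ have both of these properties:*

- *Color knockoffs with $n$ observations have power at least $0.9$, for some statistic.*
- *The knockoffs maximizing the entropy of $[X,\tilde X]$ have power at most $0.1$ with $N$ observations, for every statistic.*

## 4 Discussion

For Gaussian features, tailoring the matrix $S$ to the form of the response gains at most a constant factor in sample size over ME knockoffs. Larger gains require knowing where the non-nulls lie. MVR knockoffs have no such guarantee, which is a reason to prefer ME as the default.

Several questions remain open. Our constants are large, and we have not optimized the powers of $\varepsilon$. The guarantees concern statistic (1), which can be expensive to compute, and they do not imply that a fixed statistic such as the lasso performs best with ME knockoffs. They also compare knockoff filters only with one another.

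Finally, hidden Markov models (Sesia et al., 2019) are not covered by Theorem 3.2, since their observed features have a dense conditional independence graph. Theorem 3.1 reduces that case to finding a dominating probe, which is a question about the design alone.

## A Proof of Theorem 3.1

### A.1 Basic properties of the filter

For any knockoff filter, put $Z_j=\operatorname{sign}(W_j)\mathbb 1\{|W_j|\ge T\}$. Since $q\le1/2$, the negative entries of $Z$ number at most half the positive entries. Therefore
$$\textstyle\sum_jZ_j\ge\frac13\sum_jZ_j^2. \tag{3}$$
Also, for every $t>0$,
$$|\hat S\cap H|\ge\#\{j\in H:W_j\ge t\}-\frac{1+\#\{j:W_j\le-t\}}q. \tag{4}$$
Indeed, if the right side is positive, then $t$ satisfies the inequality defining $T$, so every $j$ with $W_j\ge t$ is selected.

**Lemma A.1.** *Fix the data, the seed, $J\subset[p]$ and $\lambda\in\mathbb R$. The average of $\exp\{\sum_{j\in J}(\lambda Z_j-\lambda^2Z_j^2)\}$ over all swaps of subsets of $J$ is at most $2$. Consequently, for every $\theta$ and every set $B$ of null features,*
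$$\mathbb E_\theta\sum_{j\in B}(\lambda Z_j-\lambda^2Z_j^2)\le\log2. \tag{5}$$

*Proof.* A uniformly random swap leaves $|W|$ fixed and gives the nonzero $W_j$, $j\in J$, independent uniform signs. List these signs as $e_1,e_2,\dots$ in decreasing order of $|W_j|$. The indices with $Z_j\ne0$ form an initial segment of the list.

The process $E_m=\exp(2\lambda\sum_{i\le m}e_i-2\lambda^2m)$ is a nonnegative supermartingale starting at $1$. The quantity being averaged is at most $\max_m\sqrt{E_m}$. By the maximal inequality, its mean is at most $1+\int_1^\infty x^{-2}dx=2$.

Swapping null features preserves the law of the data, so (5) follows from Jensen's inequality. ∎

**Lemma A.2.** *For every $\theta$ with $k\ge1$ non-nulls,*
$$\mathbb E_\theta\sum_jZ_j^2\le31k,\qquad\mathbb E_\theta\sum_{j\in H}Z_j\ge k\,\phi_q(\mathrm{Power}_\theta)-2 .$$

*Proof.* By (3), and (5) with $\lambda=1/6$,
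$$\tfrac13\mathbb E\textstyle\sum_jZ_j^2\le k+\frac16\mathbb E\sum_jZ_j^2+6\log2 .$$
This gives the first claim.

Let $P_1,N_1$ count the positive and negative $Z_j$ among the non-nulls, and let $P_0,N_0$ do the same among the nulls. The definition of $T$ gives $N_1\le qP_1+P_0/2-N_0$. By (5) with $\lambda=1/3$, we have $\mathbb E(P_0/2-N_0)\le\frac94\log2<2$. Hence $\mathbb E(P_1-N_1)\ge(1-q)\mathbb EP_1-2$. Finally, $P_1-N_1\ge2P_1-k$. ∎

We will use some elementary information inequalities. If $e_1,e_2,\dots$ are independent and $O$ is any observation, the chain rule gives
$$\textstyle\sum_jI(e_j;O)\le I(e;O)\le\sum_jI(e_j;O\mid e_{-j}). \tag{6}$$
Now let $e$ be a single sign, and let $O$ have density $f_\pm$ given $e=\pm1$. Then
$$I(e;O)\le h^2(f_+,f_-)\quad\text{if $e$ is uniform}, \tag{7}$$
$$I(e;O)\ge\tfrac\delta2h^2(f_+,f_-)\quad\text{if both signs have probability at least }\delta. \tag{8}$$
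For (7), bounding Kullback–Leibler divergence by $\chi^2$ divergence gives $I\le\frac12\int(f_+-f_-)^2/(f_++f_-)\le h^2$. For (8), use $\mathrm{KL}\ge h^2$ and the triangle inequality through the mixture density.

### A.2 A powerful competitor makes the probe detectable

Fix a probe on $G$, a set $A\subset G$, and any conditional density $\ell(\mathbf y\mid\mathbf x)$ for the responses of $n$ rows. This density need not factor over the rows. Draw a uniform subset $\tau\subset A$ independently of the probe, and draw $\mathbf y\sim\ell(\cdot\mid\mathbf X^\tau)$. Define
$$\mathcal I(A,\ell)=I(\tau;\mathbf y\mid\mathbf X,\mathbf X^*).$$

**Lemma A.3.** *Suppose the probe $\kappa$-dominates the competitor. Let $Z$ be the competitor's vector when $\mathbf y\sim\ell(\cdot\mid\mathbf X)$. For $0<\lambda\le1$,*
$$\mathbb E\sum_{j\in A}(\lambda Z_j-2\lambda^2Z_j^2)\le4\kappa\,\mathcal I(A,\ell)+2\log2 .$$

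*Proof.* We may fix the competitor's seed. Mutual information is the expected log ratio of the posterior of $\tau$ to its prior. This expectation can only decrease if the posterior is replaced by another distribution. Use the one proportional to $J\mapsto\ell(\mathbf y\mid\mathbf X^J)^{1/4}$. By (P1), we may evaluate the result at $\tau=\emptyset$. Thus, with $\mathbf y\sim\ell(\cdot\mid\mathbf X)$ and $r_J=\ell(\mathbf y\mid\mathbf X^J)/\ell(\mathbf y\mid\mathbf X)$,
$$\mathcal I(A,\ell)\ge-\mathbb E\log\operatorname{avg}_{J\subset A}r_J^{1/4}.$$

Put $\zeta_j=(\lambda Z_j-\lambda^2Z_j^2)/\kappa$ and $\zeta_J=\sum_{j\in J}\zeta_j$. By Cauchy–Schwarz,
$$\big(\operatorname{avg}_Jr_J^{1/4}\big)^2\le\big(\operatorname{avg}_Je^{\zeta_J}r_J^{1/2}\big)\big(\operatorname{avg}_Je^{-\zeta_J}\big).$$

For the first factor, fix $\mathbf y$ and apply (P3) with $f=\sqrt{\ell(\mathbf y\mid\cdot)}$ and $F=e^{\kappa\zeta_J}/2$. This $F$ is admissible by Lemma A.1. Integrating over $\mathbf y$ gives
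$$\mathbb E\big[e^{\zeta_J}r_J^{1/2}\big]=\int\mathbb E\Big[e^{\zeta_J}\sqrt{\ell(\mathbf y\mid\mathbf X)\,\ell(\mathbf y\mid\mathbf X^J)}\Big]d\mathbf y\le2^{1/\kappa}.$$

For the second factor,
$$\log\operatorname{avg}_Je^{-\zeta_J}=\sum_{j\in A}\log\frac{1+e^{-\zeta_j}}2\le\sum_{j\in A}\Big(-\frac{\zeta_j}2+\frac{\zeta_j^2}8\Big).$$

Combining these bounds with Jensen's inequality,
$$\mathcal I(A,\ell)\ge\frac14\mathbb E\sum_{j\in A}\Big(\zeta_j-\frac{\zeta_j^2}4\Big)-\frac{\log2}{2\kappa}.$$
The lemma follows because $\zeta_j^2/4\le\lambda^2Z_j^2/\kappa$. ∎

### A.3 A detectable probe reveals the labels

Let $\sigma$ be uniform on $\{\pm1\}^p$ and independent of everything else. Mask our data by swapping all columns with $\sigma_j=-1$.

Number the batches $t=1,\dots,L$, where $L=\chi M$, and let $i(t)$ be the class of batch $t$. Write $(\mathbf a_t,\mathbf b_t,\mathbf y_t)$ for the masked batch. Its true feature matrix is $[\mathbf a_t,\mathbf b_t]^\sigma$. Let $\mathcal D_t$ consist of the first $t$ masked batches, and let $\mathcal D$ be all the masked data.

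By swap invariance, $[\mathbf a_t,\mathbf b_t]$ has the law given by $Q_{i(t)}$ and is independent of $(\sigma,\theta,\mathcal D_{t-1})$. Given $\theta$, the law of $\mathcal D$ depends on $\sigma$ only through $\sigma_H$. Since $\sigma$ and $\theta$ are independent, (6) gives
$$\sum_jI(\sigma_j;\mathcal D)\le I(\sigma;\mathcal D)\le I(\sigma;\mathcal D\mid\theta)\le k\log2. \tag{9}$$

Fix $0<\delta\le1/4$. Let $R_t$ be the set of $j$ such that $|\mathbb E[\sigma_j\mid\mathcal D_{t'}]|>1-2\delta$ for some $t'\le t$. These are the features whose labels have been *resolved* by time $t$. Put
$$A_t=G_{i(t)}\setminus R_{t-1}.$$
Let $\ell_{t,\sigma}(\mathbf y\mid\mathbf x)$ be the likelihood of $n$ rows, averaged over the law of $\theta$ given $(\mathcal D_{t-1},\sigma)$.

**Lemma A.4.** *With $\mathcal I$ computed from the probe of $Q_{i(t)}$,*
$$\sum_{t=1}^L\mathbb E\,\mathcal I(A_t,\ell_{t,\sigma})\le4k/\delta .$$

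*Proof.* Condition on $\mathcal D_{t-1}$ and drop the index $t$. We generate the next batch in an equivalent way. Draw independently $\sigma$ from its posterior, a quadruple $\Xi$ from the probe, and a uniform subset $\tau\subset A$. Let $[\mathbf a,\mathbf b]$ take the starred pairs of $\Xi$ in the columns $\tau$, and the unstarred pairs elsewhere. Then draw $\mathbf y\sim\ell_\sigma(\cdot\mid[\mathbf a,\mathbf b]^\sigma)$.

By the second symmetry in (P1), $(\sigma,\mathbf a,\mathbf b,\mathbf y)$ has the correct law. By the first symmetry, $\mathbb E\,\mathcal I(A,\ell_\sigma)=I(\tau;\mathbf y\mid\Xi,\sigma)$. Write $\tau_j=\mathbb 1\{j\in\tau\}$. The chain rule and (6) give
$$\begin{aligned}\mathbb E\,\mathcal I(A,\ell_\sigma)&\le I(\tau,\sigma;\mathbf y\mid\Xi)=I(\sigma;\mathbf y\mid\Xi,\tau)+I(\tau;\mathbf y\mid\Xi)\\&\le I(\sigma;\mathbf y\mid\mathbf a,\mathbf b)+\sum_{j\in A}I(\tau_j;\mathbf y\mid\Xi,\tau_{-j}).\end{aligned} \tag{10}$$

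Fix $j\in A$. Let $\bar\ell$ be the density of $\mathbf y$ given $(\mathbf a,\mathbf b)$, and let $\ell_\pm$ be its density given also $\sigma_j=\pm1$. Then $\bar\ell$ is a mixture of $\ell_+$ and $\ell_-$, with weights that do not depend on $(\mathbf a,\mathbf b)$. Both weights are at least $\delta$, because $j$ is unresolved.

The key point is that $\ell_+$ does not depend on $\mathbf b_j$, and $\ell_-$ does not depend on $\mathbf a_j$.

Use a star to indicate that pair $j$ has been replaced by its starred version. By (P1), we may take all other pairs to be unstarred. For each $\mathbf y$, apply (P2) to $g=\sqrt{\ell_+}$. Since $\sqrt{\ell_-}$ is a function of $(\mathbf a_{-j},\mathbf b)$,
$$\mathbb Eh^2(\ell_+,\ell_+^*)\le2\int\mathbb E\operatorname{Var}\big(\sqrt{\ell_+}\mid\mathbf a_{-j},\mathbf b\big)\,d\mathbf y\le2\,\mathbb Eh^2(\ell_+,\ell_-).$$
By (P1), the same bound holds for $\mathbb Eh^2(\ell_-,\ell_-^*)$. Now apply (7), the joint convexity of $h^2$, and (8):
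$$I(\tau_j;\mathbf y\mid\Xi,\tau_{-j})\le\mathbb Eh^2(\bar\ell,\bar\ell^*)\le2\,\mathbb Eh^2(\ell_+,\ell_-)\le\frac4\delta I(\sigma_j;\mathbf y\mid\mathbf a,\mathbf b).$$

Substitute this into (10), average over $\mathcal D_{t-1}$, and sum over $t$. By the chain rule and (9), the total is at most
$$I(\sigma;\mathcal D_L)+\frac4\delta\sum_jI(\sigma_j;\mathcal D_L)\le\Big(1+\frac4\delta\Big)k\log2\le\frac{4k}\delta.\qquad∎$$

### A.4 Completing the proof

Set $\lambda=\varepsilon/125$, $\eta=q\lambda$ and $\delta=q\lambda^2$. Write $R=R_L$. For $c$ large enough, the hypothesis on $M$ gives $M\ge\kappa/(q\lambda^4)$.

*Step 1: Many non-nulls are resolved.* For the competitor, put $\mu_j=\mathbb E_\theta Z_j$ and $\nu_j=\mathbb E_\theta Z_j^2$. These are functions of $\theta$. Apply Lemma A.3 conditionally on $(\mathcal D_{t-1},\sigma)$, with $A=A_t$ and $\ell=\ell_{t,\sigma}$. Summing over $t$ and using Lemma A.4,
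$$\sum_t\mathbb E\sum_{j\in A_t}(\lambda\mu_j-2\lambda^2\nu_j)\le\frac{16\kappa k}\delta+2L\log2 .$$

To remove the nulls, add (5) with $-\lambda$ in place of $\lambda$ and $B=A_t\setminus H$. Each feature belongs to $G_{i(t)}$ for at most $M$ values of $t$. So Lemma A.2 gives $\sum_t\sum_{j\in A_t}\nu_j\le31kM$. Dividing by $\lambda M$, we obtain
$$\frac1M\sum_t\mathbb E\sum_{j\in A_t\cap H}\mu_j\le93\lambda k+\frac{16\kappa k}{\delta\lambda M}+\frac{3\chi}\lambda\le109\lambda k+\frac{3\chi}\lambda .$$

Since $\mu_j\le1$ and $R_{t-1}\subset R$, the left side is at least
$$\mathbb E\Big[\sum_{j\in H}\mu_j-|H\setminus G|-|H\cap R|\Big].$$
By Lemma A.2, it follows that
$$\mathbb E|H\cap R|\ge\mathbb E\big[k\phi_q(\mathrm{Power}'_\theta)-|H\setminus G|\big]-109\lambda k-\frac{3\chi}\lambda-2. \tag{11}$$

*Step 2: Resolved non-nulls are selected.* Let $m_j=\mathbb E[\sigma_j\mid\mathcal D]$. By Bayes' rule, $m_j$ is statistic (1) evaluated on the masked data. Hence $W_j=\sigma_jm_j$.

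Pinsker's inequality and (9) give $\sum_j\mathbb Em_j^2\le2k\log2$. Put $R'=\{j:|m_j|\ge1-2\eta\}$. Doob's inequality gives $\mathbb E|R|\le6k$, and Markov's inequality gives $\mathbb E|R'|\le6k$.

At the first time $j$ is resolved, one value of $\sigma_j$ has posterior probability below $\delta$. That posterior probability is a martingale, so it ends above $\eta$ with conditional probability at most $\delta/\eta$. Therefore
$$\mathbb E|R\setminus R'|\le6k\delta/\eta=6\lambda k .$$

Let $B=\#\{j\in R':W_j<0\}$. Given $\mathcal D$, each $j\in R'$ is counted with probability $(1-|m_j|)/2\le\eta$. So $\mathbb EB\le6\eta k$.

Now apply (4) with $t=1-2\eta$:
$$\mathbb E|\hat S\cap H|\ge\mathbb E\Big[|H\cap R|-|R\setminus R'|-B-\frac{1+B}q\Big]\ge\mathbb E|H\cap R|-15\lambda k-\frac1q .$$
Together with (11), the total error is $124\lambda k+3\chi/\lambda+2+1/q$. This is at most $\varepsilon k$ when $k\ge c\chi/(q\varepsilon^2)$, which proves (2). ∎

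The same proof gives (2) for the three-valued statistic $\operatorname{sign}(W_j)\mathbb 1\{|W_j|\ge1-2\eta\}$. We use this in Section B.3.

## B Proofs of the optimality results

### B.1 A probe for Gaussian knockoffs

We use Nelson's (1973) hypercontractivity theorem in the following form. If $(\omega,U)$ is jointly Gaussian with all canonical correlations at most $\varrho$, then
$$\|\mathbb E[g(\omega)\mid U]\|_2\le\|g(\omega)\|_{1+\varrho^2}.$$

Let $D=\operatorname{diag}(v_j/4)$. Since $v_j\le\operatorname{Var}(X_j-\tilde X_j)=2s_j$, we have $D\preceq S/2$. In each row, draw independently
$$\bar X\sim\mathcal N(0,\Sigma-S/2),\qquad V\sim\mathcal N(0,S/2-D),\qquad\xi,\xi^*\sim\mathcal N(0,D),$$
and set
$$X=\bar X+V+\xi,\quad\tilde X=\bar X-V-\xi,\quad X^*=\bar X+V+\xi^*,\quad\tilde X^*=\bar X-V-\xi^* .$$
Then $[X,\tilde X]\sim\mathcal N(0,G_S)$. We write $D_J$ for the principal submatrix of $D$ on $J$.

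**Lemma B.1.** *Let $v_j>0$ for $j\in G$. The quadruple above is a probe on $G$. Suppose that for every $J\subset G$ there is a function $\mathcal B$ of $[\mathbf X,\tilde{\mathbf X}']$ such that:*

1. *$\mathcal B$ determines $\mathbf X_{-J}$ and is unchanged by swaps within $J$;*
2. *given $\mathcal B$, the rows of $\mathbf X_J$ are independent Gaussians with a covariance $C\preceq\alpha D_J$.*

*Then the probe $(2+4\alpha)$-dominates the competitor.*

*Proof.* For (P1), the first symmetry negates $(V_j,\xi_j,\xi_j^*)$, and the second exchanges $\xi_j$ with $\xi^*_j$. Both preserve the law.

For (P2), condition on $(\mathbf X_{-j},\tilde{\mathbf X}_{-j})$. Then $\mathbf X_j$ is Gaussian with covariance $\bar vI_n$ for some $\bar v\ge v_j$. For $0\le t\le\bar v$, write it as $B_t+e_t$, where the summands are independent Gaussians and $e_t\sim\mathcal N(0,tI_n)$. Put $\psi(t)=\mathbb E\operatorname{Var}(g\mid B_t)$. The decompositions can be nested, so $\psi$ is nondecreasing. The two sides of (P2) are $2\psi(v_j/4)$ and $2\psi(v_j)$, which proves (P2).

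For (P3), put $\kappa=2+4\alpha$ and $\Phi=F^{1/\kappa}f(\mathbf X)$. Obtain $\mathbf U$ from $\mathbf X$ by subtracting $\xi$ in the columns $J$. Given $\mathbf U$, the matrix $\mathbf X^J$ is independent of $(\mathbf X,\tilde{\mathbf X}')$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E[\Phi f(\mathbf X^J)]\le\|\mathbb E[\Phi\mid\mathbf U]\|_2\,\|f\|_2\le\|\mathbb E[\Phi\mid\mathbf U,\mathcal B]\|_2\,\|f\|_2 . \tag{12}$$

Now condition on $\mathcal B$. Given $\mathbf X$, the matrix $\mathbf U$ is generated row by row from a Gaussian channel, independently of $\tilde{\mathbf X}'$. So $(\mathbf X_J,\mathbf U_J)$ is conditionally Gaussian with independent rows.

Let $C_0=\operatorname{Cov}(X_J\mid X_{-J})$. By Bayes' rule, the log-likelihood of a row of $\mathbf U$ is quadratic in $X_J$, with Hessian $-(D_J^{-1}-C_0^{-1})$. Write $X_J$ as its mean given $\mathcal B$ plus $E\omega$. Here $\omega$ is standard Gaussian, and $E$ has full column rank with $EE^\top=C$. Given $(\mathbf U,\mathcal B)$, the precision matrix of $\omega$ is
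$$I+E^\top(D_J^{-1}-C_0^{-1})E\preceq(1+\alpha)I .$$
Thus all squared canonical correlations are at most $\alpha/(1+\alpha)$.

Set $r=1+\alpha/(1+\alpha)$, so that $1/r=1/2+1/\kappa$. Apply Nelson's theorem to $\mathbb E[\Phi\mid\mathbf X,\mathcal B]$, followed by the inequalities of Jensen and Hölder:
$$\mathbb E\big[\mathbb E[\Phi\mid\mathbf U,\mathcal B]^2\mid\mathcal B\big]\le\mathbb E[\Phi^r\mid\mathcal B]^{2/r}\le\mathbb E[F\mid\mathcal B]^{2/\kappa}\,\mathbb E[f(\mathbf X)^2\mid\mathcal B].$$
Swaps within $J$ preserve both $\mathcal B$ and the law of $[\mathbf X,\tilde{\mathbf X}']$, so $\mathbb E[F\mid\mathcal B]\le1$. Taking expectations and substituting into (12) proves (P3). ∎

### B.2 Proof of Theorem 2.1

*(a)* Let $G=\{j:\pi_j>0,\ s'_j\le2(1+\rho)v_j/\varepsilon\}$. By Markov's inequality,
$$\mathbb E|H\setminus G|/k=\sum_{j\notin G}\pi_j\le\varepsilon/2 .$$

For $J\subset G$, take $\mathcal B=(\mathbf X_{-J},\mathbf X_J+\tilde{\mathbf X}'_J)$. The rows of $(\mathbf X_J-\tilde{\mathbf X}'_J)/2$ are i.i.d. $\mathcal N(0,S'_J/2)$ and independent of $\mathcal B$. So Lemma B.1 applies with $C=S'_J/2$ and $\alpha=4(1+\rho)/\varepsilon$. Now use Theorem 3.1 with $\chi=1$ and with $\varepsilon/2$ in place of $\varepsilon$.

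*(b)* We use the restricted invertibility theorem of Spielman and Srivastava (2012), with their parameter set to $1/2$. It says that a positive definite $m\times m$ matrix $B$ has a principal submatrix of size at least $\lfloor\operatorname{Tr}B/(4\|B\|)\rfloor$ whose eigenvalues are all at least $\operatorname{Tr}B/(4m)$.

The matrix $\Omega=\Sigma^{-1}$ has diagonal entries at least $1$ and norm at most $1/\gamma$. So every set of $m\ge1$ features has a subset of size at least
$$\max(1,\lfloor\gamma m/4\rfloor)\ge\gamma m/8$$
on which $\Omega\succeq I/4$. Remove such subsets repeatedly. After
$$\chi\le\lceil(8/\gamma)\log(3/\varepsilon)\rceil\le10/(\gamma\varepsilon)$$
rounds, at most $\varepsilon p/3$ features remain.

From the removed subsets, discard all $j$ with $v_j<\varepsilon/(3\Lambda)$. By Markov's inequality there are at most $\varepsilon p/3$ such features. Call the resulting sets $G_1,\dots,G_\chi$. Since the prior is balanced, $\mathbb E|H\setminus G|/k\le2\varepsilon/3$.

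For $J\subset G_i$, take $\mathcal B=\mathbf X_{-J}$. Whatever the competitor,
$$C=(\Omega_{JJ})^{-1}\preceq4I\preceq(48\Lambda/\varepsilon)D_J .$$
Apply Lemma B.1, and then Theorem 3.1 with $\varepsilon/3$ in place of $\varepsilon$. Since $\Lambda\ge1$, the required $\chi Mn$ rows number at most $c\Lambda n/(q\gamma\varepsilon^6)$. ∎

### B.3 Proof of Corollary 2.4

Let $G=\{j:s'_j\le2v_j/\varepsilon\}$. Lemma 2.2 gives $|G|\ge(1-\varepsilon)p$. As in Section B.2, Lemma B.1 applies with $\alpha=4/\varepsilon$. So for every prior, some three-valued statistic satisfies (2).

Let $\mathcal K$ be the set of Markov kernels from the data to $\{-1,0,1\}^p$ that turn swaps into the corresponding sign changes. Regard these as vectors of $L^\infty$ functions on the data space. The underlying measure is the law of $[\mathbf X,\tilde{\mathbf X}]$ times the reference measure for $\mathbf y$. Then $\mathcal K$ is convex and weak-$*$ compact. For each $\theta$, the quantity
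$$\mathrm{Power}_\theta-\phi_q(\mathrm{Power}'_\theta)+|H(\theta)\setminus G|/k+\varepsilon$$
is affine and continuous on $\mathcal K$.

By (2), every finite convex combination of these quantities is nonnegative at some kernel. By the minimax theorem, any finite collection of them is simultaneously nonnegative at some kernel. By compactness, one kernel works for all $\theta$.

To obtain a statistic, order each pair of columns lexicographically, apply the kernel, and change the signs to undo the ordering. Tied columns have probability zero and receive $W_j=0$. ∎

### B.4 Proof of Theorem 3.2

Let $G_i$ be the $i$th class, and consider $n$ rows assigned to it. Given $\mathbf X_{-G_i}$, let the four matrices of the quadruple have independent draws from the conditional law in the columns $G_i$. Let them agree in all other columns. Then (P1) holds, and (P2) holds with equality.

Let $J\subset G_i$. Given $\mathbf X_{-J}$, the matrix $\mathbf X^J$ has the same law as $\mathbf X$ and is independent of $(\mathbf X,\tilde{\mathbf X}')$. Also, $\mathbb E[F\mid\mathbf X_{-J}]\le1$ by swap invariance. By Cauchy–Schwarz,
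$$\mathbb E[F^{1/2}f(\mathbf X)\mid\mathbf X_{-J}]\;\mathbb E[f(\mathbf X^J)\mid\mathbf X_{-J}]\le\mathbb E[f(\mathbf X)^2\mid\mathbf X_{-J}].$$
So the probe $2$-dominates every competitor. Apply Theorem 3.1 with $\kappa=2$ and $G=[p]$. ∎

## C Proofs of the lower bounds

**Lemma C.1.** *Suppose $Y\mid X\sim\mathcal N(g(X),I)$, where $g$ may be vector-valued. Let $\Delta_j$ be the expected squared Euclidean change in $g(X)$ when $X_j$ is replaced by $\tilde X_j$, summed over the rows. Every knockoff filter satisfies*
$$\mathbb E|\hat S|\le36\Big(1+\sum_j\min(1,\Delta_j)\Big).$$

*Proof.* Mask the data as in Section A.3. Conditionally on $\mathcal D$, apply the Donsker–Varadhan inequality to the posterior of $\sigma$ relative to the uniform law. Lemma A.1, with $J=[p]$ and $\lambda=1/6$, gives
$$\mathbb E\sum_j(Z_j/6-Z_j^2/36)\le I(\sigma;\mathcal D)+\log2 .$$
By (3), the left side is at least $\mathbb E|\hat S|/36$.

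By (6), $I(\sigma;\mathcal D)\le\sum_jI(\sigma_j;\mathcal D\mid\sigma_{-j})$. Each term is at most $\log2$. Each is also at most $\Delta_j$, by (7) and the bound $h^2(\mathcal N(\mu,I),\mathcal N(\mu',I))\le\|\mu-\mu'\|^2$. ∎

### C.1 Proof of Proposition 2.5

Let $a=1/(4Np)$ and $b=\sqrt{1-(p-1)a^2}$. Take $X_2,\dots,X_p,e$ independent standard normal, and set
$$X_1=-bX_2-a(X_3+\dots+X_p)+ae .$$
All features have unit variance. With $u=(1,b,a,\dots,a)$, the precision matrix is
$$\Omega=\operatorname{diag}(0,1,\dots,1)+uu^\top/a^2 ,$$
which has nonnegative entries.

*The MVR knockoffs.* They minimize $\operatorname{Tr}S^{-1}+\operatorname{Tr}K$, where $K=(2\Sigma-S)^{-1}$. Stationarity gives $s_j^{-2}=(K^2)_{jj}\ge K_{1j}^2$. Since $S\prec2\Sigma$, we have the convergent series
$$K=\sum_{m\ge0}(\Omega/2)(S\Omega/2)^m .$$
Hence $K\ge\Omega/2$ entrywise. For $j\ge3$ this gives $K_{1j}\ge1/(2a)$, so $s_j\le2a$ and $\Delta_j\le2Ns_j\le1/p$. By Lemma C.1, $\mathbb E_\theta|\hat S|\le144\le k/10$ for every $\theta$ in the prior.

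*The competitor.* Take $S'=\operatorname{diag}(0,0,1/p,\dots,1/p)$. This is feasible because $\Omega$ restricted to $\{3,\dots,p\}$ has norm $p-1$.

Use $W_j=n^{-1}(\mathbf X_j-\tilde{\mathbf X}_j)^\top\mathbf y$. Its mean is $1/p$ for non-null $j\ge3$, and zero otherwise. Its variance is at most $6(p^2+1)/n$. For some $n$ depending only on $p$, all the $W_j$ are within $1/(3p)$ of their means with probability at least $0.99$. On that event, (4) with $t=1/(2p)$ gives $|\hat S\cap H|\ge k-2-1/q$. ∎

### C.2 Proof of Proposition 2.6

Let $m=p-1$. Take $X_0\sim\mathcal N(0,1)$ and, independently,
$$(X_1,\dots,X_m)\sim\mathcal N\big(0,(I+\mathbf 1\mathbf 1^\top)^{-1}\big).$$
Rescaling the features changes nothing below and gives a correlation matrix with $\lambda_{\min}=1/m$.

Choose a function $\iota$ such that $\iota(X_0)$ is uniform on $[m]$. For $u\in[m]$, consider the model
$$Y\mid X\sim\mathcal N(X_{\iota(X_0)+u},1),$$
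with indices reduced modulo $m$ into $[m]$. Every feature is non-null.

*An arbitrary construction.* In each row, swap invariance makes the differences $X_j-\tilde X_j$ orthogonal to each other and to the sums $X_i+\tilde X_i$. Hence
$$\sum_{j=1}^m\mathbb E(X_j-\tilde X_j)^2\le4\operatorname{Var}\Big(\sum_{j=1}^mX_j\Big)\le4 .$$
Averaging over $u$ shows that $\sum_{j\ge1}\Delta_j\le4N/m$ for some $u$. For this $u$, Lemma C.1 gives $\mathbb E|\hat S|\le36(2+4N/m)\le p/10$.

*The competitor.* In each row, redraw feature $\iota(X_0)+u$ from its conditional distribution and copy the others. This is a valid construction.

Use $W_j=(\mathbf X_j-\tilde{\mathbf X}_j)^\top\mathbf y$. For $j\ge1$, each row contributes a term with mean $1/(2m)$ and second moment at most $6/m$. Chebyshev's inequality gives $\mathbb P(W_j<n/(4m))\le96m/n$. With $n=\lceil3000m/q\rceil$, (4) gives
$$\mathbb E|\hat S\cap H|\ge m-(1+1/q)\,96m^2/n-1/q\ge0.9p .\qquad∎$$

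The number of non-nulls can be made arbitrarily large without changing $\gamma=1/m$ or $\chi=m$. Take $r$ independent copies of the design, and let $Y\in\mathbb R^r$ collect one response from each copy, with a common $u$. The same argument gives $\mathbb E|\hat S|\le36(1+r+4rN/m)$ for some $u$. The competitor treats each copy as above. Both bounds on power therefore hold at the same sample sizes.

### C.3 Proof of Proposition 3.3

Let $d$ be odd. Let the pairs $(X_{2i-1},X_{2i})$ be i.i.d., where $X_{2i}$ is a uniform edge of the complete graph on $d+1$ vertices and $X_{2i-1}$ is a uniform endpoint of it. After encoding the states as real numbers, this is a Markov chain.

Let $g$ assign $+1$ to half of the vertices and $-1$ to the rest, and take
$$Y\mid X\sim\mathcal N\Big(\sum_{j\text{ odd}}g(X_j),1\Big).$$

*The ME knockoffs.* Consider a pair $(x,e)$ and its knockoff $(\tilde x,\tilde e)$. Swap invariance forces both $x$ and $\tilde x$ to lie on both $e$ and $\tilde e$. Given $(x,e)$, this leaves $d$ possibilities with $\tilde x=x$ and one with $\tilde x\ne x$.

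The uniform law on all permitted configurations is a valid knockoff law, so it is the unique entropy maximizer. Under it, $\mathbb P(\tilde X_j\ne X_j)=1/(d+1)$ for odd $j$. Hence $\Delta_j\le4N/(d+1)$ for all $j$. For $d\ge4Np$, Lemma C.1 gives $\mathbb E|\hat S|\le72\le k/10$.

*The color knockoffs.* Take the odd and even features as the two classes, and let $n$ be even. Use
$$W_j=n^{-1}\big(g(\mathbf X_j)-g(\tilde{\mathbf X}_j)\big)^\top\mathbf y$$
for odd $j$, and $W_j=0$ for even $j$.

A uniform edge joins vertices of opposite signs with probability at least $1/2$, and the odd class is redrawn in half of the rows. So $\mathbb EW_j\ge1/4$ for odd $j$, while $\operatorname{Var}W_j\le4(p+1)/n$. For some $n$ depending only on $p$, all odd $W_j$ exceed $1/8$ with probability at least $0.99$. On that event, (4) gives $|\hat S\cap H|\ge k-1/q$. ∎
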